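\documentclass[a4paper,10pt]{scrartcl}
\usepackage[british]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vn}[1]{\|#1\|}
\newcommand{\st}{\quad\text{s.t.}\quad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}

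\begin{center}
{\Large\bfseries Global Guarantees from Second Order Conditions for a Scholtes-type Regularization of Cardinality and Rank Constrained Optimization Problems}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study problems with a cardinality constraint $\vn{x}_0\le\kappa$ and $m+p$ further constraints whose data have restricted condition number $\chi$. We construct a smooth Scholtes-type program, every second order stationary point of which satisfies the further constraints, has at most $\lfloor(2\chi-1)\kappa\rfloor+1+m+p$ nonzero components, and is at least as good as the global minimum of the original problem. For nonlinear constraints a bisection on the objective value is added. No constraint qualification is needed. If $(2\chi-1)\kappa$ is not an integer, no continuous regularizer attains a smaller bound. The construction also yields a Burer--Monteiro factorization for constrained semidefinite problems with the same guarantee and a number of columns that is linear in $\chi$.
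\end{abstract}

\section{Introduction}

The subject of this article is the cardinality constrained optimization problem
\begin{equation}\label{eq:cc}
\min_{x\in\R^n} f(x)\st x\in X:=\{x\mid g(x)\le0,\ h(x)=0\},\quad \vn{x}_0\le\kappa,
\end{equation}
where $g:\R^n\to\R^m$, $h:\R^n\to\R^p$, and $\vn{x}_0$ counts the nonzero components of $x$. Subset selection in regression and portfolio selection \cite{B96} are typical instances. In the latter the constraints $x\in X$ are an essential part of the model.

Problem \eqref{eq:cc} can be rewritten with continuous auxiliary variables and orthogonality constraints \cite{BKS,FMPSW}. Relaxing these in the manner of Scholtes \cite{S01} gives smooth programs that standard solvers can handle \cite{BBCS}. Bucher and Schwartz \cite{BS} derived second order conditions for the reformulation. They used them to show that stationary points are locally unique and that the regularization converges near a strict local minimum. L\"ammel and Shikhman \cite{LS} treated saddle points, and Birgin and Mart\'inez \cite{BM26} gave a method with B-stationary limit points. These results allow general constraints, but they are local. Already for a strongly convex quadratic function, each of the $\binom n\kappa$ supports can carry a strict local minimum. Local results therefore say little about the quality of the point that a solver returns.

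Global results come from a different line of work. There one permits more than $\kappa$ nonzero components and asks for an objective value no larger than the optimal value $f^*$ of \eqref{eq:cc}. Let $\chi$ be the condition number of $f$ on sparse vectors. For $X=\R^n$, hard thresholding needs $O(\chi^2\kappa)$ components \cite{JTK}. Liu and Barber \cite{LB} showed that the best thresholding operators need $(2\chi-1)\kappa$ components, and Axiotis and Sviridenko \cite{AS} obtained $O(\chi\kappa)$ by adaptive regularization. See \cite{LMW} for the computational barrier behind the linear growth. For sets $X$ whose projection preserves supports, the value $(1+2\varrho)f^*$ is reached in \cite{dVYG} with $O(\chi^2\kappa/\varrho^2)$ components. These results concern particular algorithms and do not cover general constraints.

We show that a global guarantee holds, with constraints, for \emph{every} second order stationary point of one smooth program with $4n+1$ variables. If $X$ is polyhedral, each such point satisfies
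\begin{equation}\label{eq:main}
x\in X,\qquad f(x)\le f^*,\qquad \vn{x}_0\le\lfloor(2\chi-1)\kappa\rfloor+1+m+p .
\end{equation}
For well-conditioned nonlinear inequality constraints the same holds with $f^*$ replaced by any level $\alpha\ge f^*$ that is supplied to the program. The result covers all local minima and the feasible limit points of standard second order methods, whatever the starting point. We also prove that the cardinality bound is the best possible among all continuous regularizers, up to one unit if $(2\chi-1)\kappa$ is an integer and exactly otherwise.

The construction carries over to the Burer--Monteiro factorization \cite{BM03} of positive semidefinite matrices. Without constraints, and if the minimizer has rank $\kappa$, the plain factorization has no spurious second order points once it has more than $(\chi-1)^2\kappa/4$ columns \cite{Z22}. The quadratic growth cannot be avoided \cite{Z21}. With $p$ affine constraints, about $\sqrt{2p}$ columns suffice for generic linear objectives under a smoothness assumption \cite{BVB}. Our regularized factorization needs about $(2\chi-1)\kappa+\sqrt{2p}$ columns. It requires neither genericity nor a minimizer of low rank.

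Several ingredients are known. The constant $2\chi-1$ and the role of inequality \eqref{eq:vi} below are due to Liu and Barber, and the first step of our lower bound adapts their argument. Treating a relaxation parameter as a variable is the idea of the elastic mode \cite{A05}. Our regularizer averages two minimax concave penalties \cite{Z10}, with a threshold that adjusts itself as in the $k$-support norm \cite{AFS} and the quadratic envelope \cite{C19}. That second order conditions exclude small components under concave penalties was observed in \cite{CXY}, and our dimension count follows Pataki \cite{P98}. The new step is a smooth program whose first order conditions force \eqref{eq:vi} while its second order conditions force sparsity, both with the sharp constant and in the presence of constraints.

In Section \ref{sec:first} we introduce the program and study its KKT points. Section \ref{sec:second} contains the main theorem, and Section \ref{sec:lower} shows that its bound is optimal. Rank constraints are treated in Section \ref{sec:rank}.

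We end the introduction with some notation. The functions $f,g,h$ are twice continuously differentiable, $\kappa\ge1$ is an integer, and the feasible set $\mathcal X$ of \eqref{eq:cc} is nonempty. We write $e$ for the all-ones vector, $e_i$ for the unit vectors, $e_S:=\sum_{i\in S}e_i$, and $x\circ y$ for the componentwise product. Scalar functions such as $|s|$ and $s_+:=\max\{s,0\}$ act on vectors componentwise. The norm $\vn{\cdot}$ is Euclidean for vectors and Frobenius for matrices.

\section{The Regularized Program and First Order Conditions}\label{sec:first}

The regularization studied in \cite{BBCS,BS} replaces the cardinality constraint by
\[
-te\le x\circ y\le te,\qquad 0\le y\le e,\qquad e^Ty\ge n-\kappa,
\]
and lets $t\downarrow0$. Enlarging $\kappa$ in this scheme does not lead to a result like \eqref{eq:main}.

\begin{example}
Let $X=\R^n$ and $f(x)=\frac12\vn{x-(n,1,\dots,1)^T}^2$, so that $\chi=1$. For any $1\le K<n$ and any $S\subseteq\{2,\dots,n\}$ with $|S|=K$, the point $e_S$ is a strict local minimum subject to $\vn{x}_0\le K$. By \cite[Theorems 4.3 and 4.5]{BS} it is a limit of local minima of the regularized programs with bound $K$. However, $f(e_S)\ge n^2/2$, while a single nonzero component gives $f(ne_1)=(n-1)/2$.
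\end{example}

We therefore modify the scheme. Fix $\chi\ge1$, put $k:=\lfloor(2\chi-1)\kappa\rfloor+1$, and choose
\begin{equation}\label{eq:par}
a\in\Big[\frac\kappa k,\frac1{2\chi-1}\Big),\qquad \omega:=\frac{1+a}2,\qquad c:=\frac{1+a}{2a},\qquad 0<\delta<\frac15\dist(\kappa,\omega\Z).
\end{equation}
The distance is positive for all but finitely many $a$ in this interval, so such a choice exists. Note that
\[
a<\omega<1,\qquad \kappa/a\le k,\qquad c>\chi,\qquad \delta<\kappa .
\]
Further, fix a level $\alpha\in\R$ and weights $\rho_0>0$ and $\rho_1,\dots,\rho_m\ge0$, and let $g_0:=f-\alpha$. With the abbreviations
\[
w:=\frac{y+z}2,\qquad \sigma:=\sigma(y,z):=\kappa-\frac12\vn{e-y}^2-\frac a2\vn{e-z}^2,\qquad \Phi:=\frac{(e^Tv)^2}{2\sigma},
\]
the regularized program in the variables $\xi=(x,r,v,y,z)\in\R^n\times\R\times\R^{3n}$ is
\begin{equation}\label{eq:reg}
\begin{aligned}
\min\ r+\Phi\st & g_j(x)\le\rho_jr\quad(j=0,\dots,m),\qquad h(x)=0,\\
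&-v\le x\circ w\le v,\qquad y\ge0,\quad z\ge0,\quad \sigma\ge\delta .
\end{aligned}
\end{equation}
Each orthogonality constraint now has its own relaxation parameter $v_i$, which is a variable. The constraint that counts the zeros is quadratic, and its slack $\sigma$ sets the price of the relaxation. If $\rho_1=\dots=\rho_m=0$, then $\alpha$ plays no role and \eqref{eq:reg} amounts to minimizing $f+\rho_0\Phi$ with $x\in X$.

To describe the KKT points we define, for $u\ge0$,
\begin{gather*}
\hat y(u):=(1-u)_+,\qquad \hat z(u):=(1-u/a)_+,\qquad \hat w(u):=\tfrac12(\hat y(u)+\hat z(u)),\\
q(u):=\tfrac12(1-\hat y(u))^2+\tfrac a2(1-\hat z(u))^2,\qquad
\psi(u):=u\hat w(u)+q(u)=\tfrac12\min\{u,1\}+\tfrac12\min\{u,a\}.
\end{gather*}
On $[0,a]$ we have $\hat w(u)=1-cu$ and $\psi(u)=u$.

\begin{lemma}\label{lem:scalar}
For all $u\ge0$:
\begin{enumerate}[label=(\alph*)]
\item $\dist(q(u),\{0,\omega\})\le4u\hat w(u)$,
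\item $2u\hat w(u)+u^2\ge\psi(u)$,
\item $\hat w(u)^2+\psi(u)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $u\le\frac12$, then $\hat w\ge\frac14$ and $0\le q\le\psi\le u\le4u\hat w$. If $u\ge\frac12$, then $0\le\omega-q\le\hat y+a\hat z\le2\hat w\le4u\hat w$.

(b) The difference of the two sides equals $u-u^2/a$ on $[0,a]$, $(u-a)/2$ on $[a,1]$, and $u^2-\omega$ on $[1,\infty)$.

(c) For $u\le1$ we have $\hat w^2\le\hat w\le1-u$ and $\psi\le u$. For $u\ge1$ the left-hand side equals $\omega$.
\end{proof}

\begin{definition}
A vector $x$ is \emph{balanced at level} $t>0$ if $\sum_i\psi(|x_i|/t)=\kappa$. Its \emph{small components} are those in $J:=\{i\mid 0<|x_i|<at\}$.
\end{definition}

The next lemma shows how balanced vectors arise.

\begin{lemma}\label{lem:level}
Let $0<t\le\tau$, $u=|x|/\tau$, $y=\hat y(u)$ and $z=\hat z(u)$. Suppose that $\sigma\ge\delta$ and $|x|^Tw=t\sigma$. Then $\sigma>\delta$. If $\tau=t$, then $x$ is balanced at level $t$.
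\end{lemma}

\begin{proof}
We have $\kappa=\sigma+\sum_iq(u_i)$ and $u^Tw=t\sigma/\tau\le\sigma$. Lemma \ref{lem:scalar}(a) gives
\[
5\delta<\dist(\kappa,\omega\Z)\le\sigma+4u^Tw\le5\sigma .
\]
If $\tau=t$, then $\sigma=u^Tw$ and hence $\kappa=\sum_i\psi(u_i)$.
\end{proof}

A balanced vector has few large components, and it can be compared with all vectors of cardinality at most $\kappa$ at once.

\begin{lemma}\label{lem:bal}
Let $x$ be balanced at level $t$ and let $u=|x|/t$.
\begin{enumerate}[label=(\alph*)]
\item We have $\vn{x}_0\le k+(|J|-1)_+$.
\item Suppose that $|\gamma_i|\le t\hat w(u_i)$ and $\gamma_ix_i=t\hat w(u_i)|x_i|$ for all $i$. Then
\begin{equation}\label{eq:vi}
\gamma^T(x-x')+\tfrac12\vn{x-x'}^2\ge0\qquad\text{for all $x'$ with }\vn{x'}_0\le\kappa .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each index with $u_i\ge a$ contributes at least $a$ to $\sum_i\psi(u_i)=\kappa\le ak$, and each index in $J$ contributes a positive amount. So there are at most $k$ indices of the first kind, and at most $k-1$ if $J\ne\emptyset$.

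(b) Let $T_i:=\gamma_i(x_i-x_i')+\frac12(x_i-x_i')^2$. If $x_i'=0$, then Lemma \ref{lem:scalar}(b) gives
\[
T_i=\tfrac{t^2}2\big(2u_i\hat w(u_i)+u_i^2\big)\ge\tfrac{t^2}2\psi(u_i).
\]
For the other indices Lemma \ref{lem:scalar}(c) gives $T_i\ge-\frac12\gamma_i^2\ge\frac{t^2}2(\psi(u_i)-1)$. Hence $\sum_iT_i\ge\frac{t^2}2(\kappa-\vn{x'}_0)\ge0$.
\end{proof}

Now let $\xi$ be a KKT point of \eqref{eq:reg}, with multipliers $\lambda_0,\dots,\lambda_m\ge0$ and $\mu\in\R^p$ for the first line of constraints. We put
\begin{equation}\label{eq:ell}
\ell:=\sum_{j=0}^m\lambda_jg_j+\mu^Th,\qquad \gamma:=-\nabla\ell(x),\qquad t:=\frac{e^Tv}\sigma\ge0 .
\end{equation}

\begin{proposition}\label{prop:kkt}
At a KKT point of \eqref{eq:reg} we have $\sum_j\lambda_j\rho_j=1$ and $\ell(x)=r$, and \eqref{eq:vi} holds. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $t=0$, then $\vn{x}_0<k$.
\item If $t>0$, then $x$ is balanced at level $t$, $\sigma>\delta$, and
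\[
y=\hat y(|x|/t),\qquad z=\hat z(|x|/t),\qquad v=|x|\circ w .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\pi^\pm\ge0$ be the multipliers of $\pm x\circ w\le v$, let $\pi:=\pi^+-\pi^-$, and let $\eta\ge0$ be the multiplier of $\sigma\ge\delta$. Stationarity with respect to $r$ gives $\sum_j\lambda_j\rho_j=1$, and complementarity then gives $\ell(x)=r$. Stationarity with respect to $x$ and $v$ gives
\[
\gamma=\pi\circ w,\qquad \pi^++\pi^-=te,
\]
so that $|\pi_i|\le t$. The conditions for $y$ and $z$ read
\begin{equation}\label{eq:yz}
\begin{aligned}
0\le y_i\ &\perp\ \pi_ix_i-(t^2+2\eta)(1-y_i)\ge0,\\
0\le z_i\ &\perp\ \pi_ix_i-a(t^2+2\eta)(1-z_i)\ge0 .
\end{aligned}
\end{equation}

Let $t=0$. Then $\gamma=0$, so \eqref{eq:vi} holds. Also $v=0$, so $y_i=z_i=0$ on $\supp(x)$. This implies $\omega\vn{x}_0\le\kappa-\sigma<\kappa$, and therefore $\vn{x}_0<k$.

Let $t>0$. For every $i$ one of $\pi_i^\pm$ is positive, so $v=|x|\circ w$. Put $\tau:=t+2\eta/t$ and $u:=|x|/\tau$, so that $t^2+2\eta=t\tau$. We claim that $y_i=\hat y(u_i)$ and $z_i=\hat z(u_i)$.

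If $w_i>0$, then either $x_i=0$ or exactly one of the constraints $\pm x_iw_i\le v_i$ is active. In both cases $\pi_ix_i=t|x_i|$, and the claim follows from \eqref{eq:yz}. If $w_i=0$, then $y_i=z_i=0$, and \eqref{eq:yz} gives $t|x_i|\ge\pi_ix_i\ge t\tau$. Thus $u_i\ge1$, and the claim holds again.

Since $|x|^Tw=e^Tv=t\sigma$, Lemma \ref{lem:level} yields $\sigma>\delta$. Hence $\eta=0$ and $\tau=t$, and $x$ is balanced. Finally $|\gamma_i|\le tw_i$ and $\gamma_ix_i=tw_i|x_i|$, so \eqref{eq:vi} follows from Lemma \ref{lem:bal}(b).
\end{proof}

No convexity was used so far. In contrast to S- and M-stationarity, condition \eqref{eq:vi} involves all supports, including those disjoint from $\supp(x)$.

\section{Second Order Conditions and Global Optimality}\label{sec:second}

A KKT point of \eqref{eq:reg} may have many small components. In this section we show that a weak second order condition rules this out, and then derive the main theorem.

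\subsection{Second Order Stationarity}

Consider a nonlinear program $\min F$ s.t.\ $G\le0$, $H=0$ with Lagrangian $L$, and a feasible point $\xi$. Multipliers are \emph{admissible for} $\xi$ if those of the inequalities are nonnegative and vanish for the constraints that are inactive at $\xi$. Let $T(\xi',\xi)$ be the subspace orthogonal to the gradients, evaluated at $\xi'$, of all constraints that are active at $\xi$, equations included.

\begin{definition}\label{def:so}
A feasible point $\xi$ is called
\begin{enumerate}[label=(\alph*)]
\item \emph{second order stationary} if there are admissible multipliers such that $\nabla L(\xi)=0$ and $\nabla^2L(\xi)$ is positive semidefinite on $T(\xi,\xi)$;
\item \emph{asymptotically second order stationary} if there are $\xi^\nu\to\xi$, $\varepsilon_\nu\to0$ and multipliers admissible for $\xi$, with Lagrangians $L^\nu$, such that
\[
\vn{\nabla L^\nu(\xi^\nu)}\le\varepsilon_\nu,\qquad D^T\nabla^2L^\nu(\xi^\nu)D\ge-\varepsilon_\nu\vn{D}^2\quad\forall D\in T(\xi^\nu,\xi).
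\]
\end{enumerate}
\end{definition}

Clearly (a) implies (b). Property (b) is also implied by the sequential condition of Andreani, Haeser, Ramos and Silva \cite{AHRS}, who verify that condition at feasible limit points of second order augmented Lagrangian, SQP and trust region methods. They also show that it holds at every local minimum, without a constraint qualification. For (b) one can take as $\xi^\nu$ the minimizers of
\[
F+\nu\sum\nolimits_i(G_i)_+^4+\nu\sum\nolimits_iH_i^4+\vn{\cdot-\xi}^4
\]
on a small closed ball around $\xi$, with multipliers $4\nu(G_i(\xi^\nu))_+^3$ and $4\nu H_i(\xi^\nu)^3$.

The following lemma computes the curvature of \eqref{eq:reg} along directions that redistribute the small components.

\begin{lemma}\label{lem:curve}
Let $\xi$ be a KKT point of \eqref{eq:reg} with $t>0$. Let $d_r\in\R$, and let $d\in\R^n$ satisfy $\supp(d)\subseteq J$ and $\sgn(x)^Td=0$. Put $\dot u:=\sgn(x)\circ d/t$, and define a curve $\xi(\theta)$ by
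\begin{gather*}
x(\theta)=x+\theta d,\quad r(\theta)=r+\theta d_r,\quad y(\theta)=y-\theta\dot u,\quad z(\theta)=z-\theta\dot u/a,\quad v(\theta)=|x(\theta)|\circ w(\theta).
\end{gather*}
Then $D:=\xi'(0)$ satisfies
\[
D^T\nabla^2L(\xi)D=d^T\nabla^2\ell(x)d-c\vn{d}^2 .
\]
\end{lemma}

\begin{proof}
For small $|\theta|$ the curve is smooth, $u(\theta):=|x(\theta)|/t$ equals $u(0)+\theta\dot u$, and $u_i(\theta)\in(0,a)$ for $i\in J$. By Proposition \ref{prop:kkt}(b) we therefore have $y(\theta)=\hat y(u(\theta))$ and $z(\theta)=\hat z(u(\theta))$. Since $\psi(u)=u$ on $[0,a]$ and $e^T\dot u=0$, the vector $x(\theta)$ remains balanced at level $t$. Consequently
\[
\sigma(\theta)=\kappa-\sum\nolimits_iq(u_i(\theta))=u(\theta)^Tw(\theta),\qquad e^Tv(\theta)=t\sigma(\theta).
\]
Using $u\hat w(u)=u-cu^2$ on $[0,a]$, we obtain
\begin{equation}\label{eq:phi}
\Phi(\theta)=\frac{t^2}2\,u(\theta)^Tw(\theta)=\text{const}-\frac{ct^2}2\sum_{i\in J}u_i(\theta)^2 .
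\end{equation}
Thus $\Phi''(0)=-c\vn{d}^2$.

Every constraint in the second line of \eqref{eq:reg} that is active at $\xi$ stays active along the curve. Together with $\sum_j\lambda_j\rho_j=1$ this gives $L(\xi(\theta))=\ell(x+\theta d)+\Phi(\theta)$. We differentiate twice at $\theta=0$ and use $\nabla L(\xi)=0$.
\end{proof}

\subsection{The Global Guarantee}

We now choose the weights $\rho_j$ as moduli of convexity on sparse vectors. Let
\[
K:=k+m+p=\lfloor(2\chi-1)\kappa\rfloor+1+m+p .
\]

\begin{assumption}\label{ass}
The map $h$ and all $g_j$ with $\rho_j=0$ are affine. Let $X_0$ be the polyhedron defined by these constraints. For every $j\in\{0,\dots,m\}$ with $\rho_j>0$ and all $x,x'\in X_0$,
\begin{align}
g_j(x')&\ge g_j(x)+\nabla g_j(x)^T(x'-x)+\tfrac{\rho_j}2\vn{x'-x}^2&&\text{if }\vn{x}_0,\vn{x'}_0\le K,\label{eq:A1}\\
d^T\nabla^2g_j(x)d&\le\chi\rho_j\vn{d}^2&&\text{if }\vn{d}_0\le m+p+2.\label{eq:A2}
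\end{align}
\end{assumption}

Both inequalities hold if $\rho_jI\preceq\nabla^2g_j\preceq\chi\rho_jI$. Since only sparse directions are involved, they also allow singular Hessians, as in underdetermined regression. By \eqref{eq:A1}, $f$ is coercive on $\mathcal X$, so $f^*$ is attained.

\begin{theorem}[Global guarantee]\label{thm:main}
Let Assumption \ref{ass} hold, and let $\xi=(x,r,v,y,z)$ be an asymptotically second order stationary point of \eqref{eq:reg}, for instance a local minimum.
\begin{enumerate}[label=(\alph*)]
\item We have $\vn{x}_0\le K$.
\item If $\rho_1=\dots=\rho_m=0$, then $x\in X$ and $f(x)\le f^*$.
\item For arbitrary weights, $\alpha\ge f^*$ implies $r\le0$, and hence $x\in X$ and $f(x)\le\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\xi^\nu$ and $L^\nu$ be as in Definition \ref{def:so}(b). We first show that $\xi$ is a KKT point.

Call the constraints $x\in X_0$, $y\ge0$, $z\ge0$ \emph{flat} and all others \emph{curved}. Let $D^\circ$ be the direction whose components for $(x,r,v,y,z)$ are $(0,1,Ce,e-y,e-z)$, with $C$ large. Its inner product with the gradient of an active flat constraint is nonpositive, and it is zero for the equations. For the active curved constraints $g_j-\rho_jr\le0$, $\pm x_iw_i-v_i\le0$ and $\delta-\sigma\le0$, the inner products at $\xi$ are
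\[
-\rho_j,\qquad \pm x_i(1-w_i)-C,\qquad -2(\kappa-\delta).
\]
All of these are negative. Since $\nabla L^\nu(\xi^\nu)^TD^\circ\to0$, the multipliers of the curved constraints are bounded, and we may assume that they converge.

The contribution of the flat constraints to $\nabla L^\nu(\xi^\nu)$ then converges as well. It lies in a fixed finitely generated cone, which is closed. Hence $\xi$ is a KKT point whose multipliers for the curved constraints are the above limits. Flat constraints have zero Hessians, so $\nabla^2L^\nu(\xi^\nu)\to\nabla^2L(\xi)$. From now on we use the notation \eqref{eq:ell}.

\smallskip
(a) By Proposition \ref{prop:kkt} and Lemma \ref{lem:bal}(a), it suffices to show $|J|\le m+p+1$ in the case $t>0$. Assume that $J$ contains a set $J_0$ with $m+p+2$ elements. For $d$ supported in $J_0$ and $d_r\in\R$, consider the system
\begin{equation}\label{eq:system}
\sgn(x)^Td=0,\qquad \nabla g_j(x^\nu)^Td=\rho_jd_r\quad(j=0,\dots,m),\qquad \nabla h_j(x^\nu)^Td=0\quad(j=1,\dots,p).
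\end{equation}
It has $m+p+2$ equations and $m+p+3$ unknowns, and thus a nonzero solution $(d^\nu,d_r^\nu)$. Because $\rho_0>0$, we have $d^\nu\ne0$. We normalize $\vn{d^\nu}=1$, which makes $d_r^\nu$ bounded.

Put $\dot u^\nu:=\sgn(x)\circ d^\nu/t$, and let $D^\nu$ be the direction with components
\[
\big(d^\nu,\ \ d_r^\nu,\ \ \sgn(x)\circ(w^\nu\circ d^\nu-c\,x^\nu\circ\dot u^\nu),\ \ -\dot u^\nu,\ \ -\dot u^\nu/a\big).
\]
We check that $D^\nu\in T(\xi^\nu,\xi)$. The first line of \eqref{eq:reg} is covered by \eqref{eq:system}, and the constraint $\sigma\ge\delta$ is inactive at $\xi$. For $i\notin J_0$ the components of $D^\nu$ belonging to $x_i,v_i,y_i,z_i$ vanish. For $i\in J_0$ the only constraint of the second line that is active at $\xi$ is $\sgn(x_i)x_iw_i\le v_i$, and the $v$-component was chosen to annihilate its gradient at $\xi^\nu$.

Along a subsequence, $(d^\nu,d^\nu_r)\to(d,d_r)$ with $\vn{d}=1$, and $D^\nu$ converges to the direction $D$ of Lemma \ref{lem:curve}. With \eqref{eq:A2} we arrive at the contradiction
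\[
0\le D^T\nabla^2L(\xi)D=d^T\nabla^2\ell(x)d-c\le\chi\sum_{j=0}^m\lambda_j\rho_j-c=\chi-c<0 .
\]

\smallskip
(b) and (c). Let $x^*$ be a global minimum of \eqref{eq:cc}. By part (a) we may apply \eqref{eq:A1} to $x$ and $x^*$. Summing with the weights $\lambda_j$ and using \eqref{eq:vi}, we get
\[
\ell(x^*)\ge\ell(x)+\gamma^T(x-x^*)+\tfrac12\vn{x-x^*}^2\ge\ell(x)=r .
\]
Since $x^*\in X$, we also have $\ell(x^*)\le\lambda_0(f^*-\alpha)$. Therefore
\[
r\le\lambda_0(f^*-\alpha),
\]
which proves (c). In case (b) we have $x\in X_0=X$ and $\lambda_0=1/\rho_0$. Hence $f(x)-\alpha\le\rho_0r\le f^*-\alpha$.
\end{proof}

Points to which the theorem applies exist under mild conditions. Minimizing \eqref{eq:reg} over $(r,v,y,z)$ leaves the function $\max_{\rho_j>0}g_j/\rho_j+R_0$ on $X_0$, where
\begin{equation}\label{eq:R0}
R_0(x):=\min\Big\{\frac{(|x|^Tw)^2}{2\sigma}\ \Big|\ y,z\ge0,\ \sigma\ge\delta\Big\}.
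\end{equation}
This minimum is taken over a fixed nonempty compact set, so $R_0$ is continuous and nonnegative. Thus \eqref{eq:reg} has a global minimum whenever $f$ has bounded level sets on $X_0$.

Part (c) does not require knowledge of $f^*$. For any $\alpha$, a local solution of \eqref{eq:reg} with $r\le0$ is a point of $X$ with $\vn{x}_0\le K$ and $f(x)\le\alpha$. A local solution with $r>0$ proves that $f^*>\alpha$. A local solver thus certifies lower bounds on the global minimum, and bisection reaches $f(x)\le f^*+\varepsilon$ after $O(\log(1/\varepsilon))$ solves.

\begin{remark}
(a) Inactive constraints and sign constraints $x_i\ge0$ can be omitted from \eqref{eq:system}. So $m$ may be replaced throughout by a bound on the number of the other active inequalities. On the standard simplex, for example, $K=k+1$.

(b) For points that are second order stationary in the sense of Definition \ref{def:so}(a), the first part of the proof is not needed. The rest uses \eqref{eq:A1} and \eqref{eq:A2} only for the function $\ell$, with weight one, at the points $x$ and $x^*$. The theorem therefore also holds for nonconvex $g$ and nonlinear $h$ if these two inequalities hold for the Lagrangian. This is a global counterpart of the second order condition in \cite[Corollary 3.13]{BS}.
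\end{remark}

\subsection{Identification of the Global Minimum}

Let $X$ be polyhedral and let $x^*$ be a global minimum of \eqref{eq:cc}. The KKT conditions for the problem restricted to $\supp(x^*)$ provide M-stationary multipliers $(\lambda^*,\mu^*,\gamma^*)$. That is,
\[
\nabla f(x^*)+\sum_{j=1}^m\lambda_j^*\nabla g_j(x^*)+\sum_{j=1}^p\mu_j^*\nabla h_j(x^*)+\gamma^*=0,\qquad 0\le\lambda^*\perp g(x^*),\qquad \gamma^*\circ x^*=0 .
\]

\begin{corollary}
In the setting of Theorem \ref{thm:main}(b) we have
\[
\vn{x-x^*}\le\Delta:=2\sqrt K\,\vn{\gamma^*}_\infty/\rho_0 .
\]
In particular, $x=x^*$ if $\gamma^*=0$. If $|x_i^*|>2\Delta$ on $\supp(x^*)$, then $\supp(x^*)$ consists of the indices of the $\vn{x^*}_0$ largest components of $|x|$.
\end{corollary}

\begin{proof}
Since $x\in X$, we have $\nabla f(x^*)^T(x-x^*)\ge-(\gamma^*)^T(x-x^*)$. Only indices in $\supp(x)$ contribute to the right-hand side. By Theorem \ref{thm:main} and \eqref{eq:A1},
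\[
0\ge f(x)-f(x^*)\ge-\sqrt K\,\vn{\gamma^*}_\infty\vn{x-x^*}+\tfrac{\rho_0}2\vn{x-x^*}^2 .
\]
This is the estimate, and the other claims follow from it.
\end{proof}

By \cite[Proposition 2.4]{BS}, $\gamma^*=0$ holds if $\vn{x^*}_0<\kappa$ and the constraint qualification CC-LICQ is satisfied at $x^*$. In that case all second order stationary points of \eqref{eq:reg} have the same $x$-component, namely $x^*$.

\section{Optimality of the Cardinality Bound}\label{sec:lower}

It is natural to ask whether another regularization could work with fewer nonzero components. We show that this is impossible, even for strongly convex objectives and affine constraints. Let $n,\kappa,\chi,m,p$ be fixed.

\begin{definition}
A continuous function $R:\R^n\to\R$ that is bounded below is a \emph{benign regularizer with bound} $K'$ if it has the following property. For every $f$ with $I\preceq\nabla^2f\preceq\chi I$ and all affine $g,h$ with $\mathcal X\ne\emptyset$, each local minimum $x$ of $f+R$ on $X$ satisfies $\vn{x}_0\le K'$ and $f(x)\le f^*$.
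\end{definition}

This covers formulations with any number of auxiliary variables, provided that minimizing over them leaves a continuous function $R$, bounded below and independent of $f,g,h$. Indeed, a local minimum of $f+R$, together with optimal auxiliary variables, is a local minimum of such a formulation. Neither smoothness nor computability of $R$ is required.

\begin{theorem}[Optimality of the bound]\label{thm:lower}
Let $k_0:=\lceil(2\chi-1)\kappa\rceil$ and $n\ge k_0+\kappa+2(m+p)$.
\begin{enumerate}[label=(\alph*)]
\item The function $R_0$ from \eqref{eq:R0} is a benign regularizer with bound $\lfloor(2\chi-1)\kappa\rfloor+1+m+p$.
\item Every benign regularizer has a bound $K'\ge k_0+m+p$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) This is Theorem \ref{thm:main} with $\rho_0=1$ and $\rho_1=\dots=\rho_m=0$.

\smallskip
(b) Assume that $R$ is benign with $K'<k_0+m+p$. We first construct a strict unconstrained local minimum with at least $k_0$ nonzero components, following the idea of \cite[Theorem 2 and Lemma 3]{LB}.

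Choose $\chi'\in(\frac12,\chi)$ with $(2\chi'-1)\kappa>k_0-1$, and let $\hat x$ be a global minimum of $\frac{\chi'}2\vn{x-e}^2+R(x)$. For $\varepsilon>0$ let $\beta:\R\to\R$ be twice continuously differentiable with $\beta(0)=\beta'(0)=0$ and $0\le\beta''\le1$, such that $\beta''=1$ on $[-\varepsilon,\varepsilon]$ and $\beta''=0$ outside $[-2\varepsilon,2\varepsilon]$. Then $0\le\beta(s)\le2\varepsilon|s|$. Define
\[
f(x):=\chi'(\hat x-e)^T(x-\hat x)+\tfrac12\vn{x-\hat x}^2+(\chi-1)\sum_{i=1}^n\beta(x_i-\hat x_i).
\]
We have $I\preceq\nabla^2f\preceq\chi I$. In a neighbourhood of $\hat x$,
\[
f(x)=\tfrac{\chi'}2\vn{x-e}^2+\tfrac{\chi-\chi'}2\vn{x-\hat x}^2+\text{const}.
\]
Hence $\hat x$ is a strict local minimum of $f+R$ on $\R^n$. Taking $g\equiv0$ and $h\equiv0$, we conclude that $\vn{\hat x}_0\le K'$ and $0=f(\hat x)\le f^*$.

Choose a set $S$ of $\kappa$ indices outside $\supp(\hat x)$. Then
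\begin{align*}
0\le f(\chi'e_S)&=-\frac{\kappa\chi'^2}2+\sum_{i\in\supp(\hat x)}\Big(\chi'\hat x_i-\frac{2\chi'-1}2\hat x_i^2\Big)+O(\varepsilon)\\
&\le\frac{\chi'^2}2\Big(\frac{\vn{\hat x}_0}{2\chi'-1}-\kappa\Big)+O(\varepsilon).
\end{align*}
The point $\hat x$ does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ gives $\vn{\hat x}_0\ge(2\chi'-1)\kappa$, and so $\vn{\hat x}_0\ge k_0$.

Now fix one such $f$. Let $B$ be a closed ball around $\hat x$ on which $\hat x$ is the only minimizer of $f+R$ and on which the components in $\supp(\hat x)$ do not vanish. Choose $i_0\in\supp(\hat x)$ and a set $S'$ of $m+p$ indices outside $\supp(\hat x)$. For $\theta>0$ define $X$ by
\[
x_i\ge\theta x_{i_0}/\hat x_{i_0}\quad\text{for $m$ indices of $S'$},\qquad x_i=\theta x_{i_0}/\hat x_{i_0}\quad\text{for the other $p$ indices of $S'$}.
\]
Then $0\in\mathcal X$ and $\hat x+\theta e_{S'}\in X$. For small $\theta$ the latter point lies in $B$, and its value of $f+R$ is smaller than the minimum over $\partial B$. So $f+R$ attains its minimum over $B\cap X$ in the interior of $B$. This gives a local minimum on $X$ whose support contains $\supp(\hat x)\cup S'$. Its cardinality is at least $k_0+m+p>K'$, a contradiction.
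\end{proof}

The two bounds agree unless $(2\chi-1)\kappa$ is an integer, and then they differ by one. Part (b) concerns guarantees for all local minima. It does not restrict algorithms that select a particular local minimum or modify it afterwards.

\section{Rank Constraints and the Burer--Monteiro Factorization}\label{sec:rank}

In this section $f$ is a twice continuously differentiable function of a symmetric $n\times n$ matrix, and $\mathcal A$ is a linear map from these matrices to $\R^p$. We consider the problem
\begin{equation}\label{eq:rank}
\min f(M)\st\mathcal A(M)=b,\quad M\succeq0,\quad\rank M\le\kappa,
\end{equation}
which we assume to be feasible, and again write $f^*$ for its optimal value.

We keep the parameters \eqref{eq:par} and fix $\rho>0$. The variables are $U\in\R^{n\times N}$ and $P,Q\in\R^{N\times N}$. With
\begin{gather*}
M:=UU^T,\quad G:=U^TU,\quad Y:=PP^T,\quad Z:=QQ^T,\quad W:=\tfrac12(Y+Z),\\
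\sigma:=\kappa-\tfrac12\vn{I-Y}^2-\tfrac a2\vn{I-Z}^2,\qquad\Phi:=\frac{\langle G,W\rangle^2}{2\sigma},
\end{gather*}
the counterpart of \eqref{eq:reg} is
\begin{equation}\label{eq:bm}
\min_{U,P,Q}\ \frac1\rho f(UU^T)+\Phi\st\mathcal A(UU^T)=b,\quad\sigma\ge\delta .
\end{equation}
Let $l\ge1$ be the largest integer with $l(l+1)/2\le p+1$. Then $l\le\sqrt{2p+2}$.

\begin{theorem}[Global guarantee for rank constraints]\label{thm:rank}
Let $N\ge k+l$. Suppose that for all $M,M'\succeq0$ of rank at most $N$ with $\mathcal A(M)=\mathcal A(M')=b$, and for all symmetric $E$ of rank at most $N$,
\[
f(M')\ge f(M)+\langle\nabla f(M),M'-M\rangle+\tfrac\rho2\vn{M'-M}^2,\qquad\nabla^2f(M)[E,E]\le\chi\rho\vn{E}^2 .
\]
Then every second order stationary point of \eqref{eq:bm} satisfies
\[
\rank(UU^T)\le\lfloor(2\chi-1)\kappa\rfloor+l\qquad\text{and}\qquad f(UU^T)\le f^* .
\]
\end{theorem}

\begin{proof}
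Let $\mu$ and $\eta\ge0$ be the multipliers, and put
\[
t:=\langle G,W\rangle/\sigma\ge0,\qquad\Gamma:=-\nabla f(M)/\rho-\mathcal A^*\mu .
\]
The program is invariant under $(U,P,Q)\mapsto(UO,O^TP,O^TQ)$ for orthogonal $O$. We may therefore assume $G=\diag(x)$ with $x\in\R^N$, $x\ge0$. The columns of $U$ are then orthogonal.

\smallskip
\emph{Step 1: the auxiliary variables.} If $t=0$, then $Y$ and $Z$ vanish on the range of $G$. Hence $\omega\rank G<\kappa$ and $\rank M<k$.

Let $t>0$ and $\tau:=t+2\eta/t$. The gradient of the Lagrangian with respect to $Y$ is
\[
B=\tfrac{t\tau}2\big(Y-(I-G/\tau)\big),
\]
and stationarity in $P$ gives $BP=0$. If $P$ is invertible, then $B=0$. Otherwise take a unit vector $\zeta$ with $P\zeta=0$. For any $s\in\R^N$, the curve $P+\theta s\zeta^T$ changes $Y$ to $Y+\theta^2ss^T$. It is tangent to the constraints, so the second order condition gives $s^TBs\ge0$.

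In both cases $B\succeq0$, $Y\succeq0$ and $BY=0$. Thus $Y$ is the positive part of $I-G/\tau$, that is, $Y=\diag(\hat y(x/\tau))$. In the same way $Z=\diag(\hat z(x/\tau))$. Lemma \ref{lem:level} shows that $\sigma>\delta$. Hence $\eta=0$ and $\tau=t$, and $x$ is balanced at level $t$.

\smallskip
\emph{Step 2: the rank.} Let $t>0$, and assume that $x$ has $|J|>l$ small components. Let $V$ consist of the normalized columns of $U$ with indices in $J$. Since $|J|(|J|+1)/2>p+1$, there is a symmetric $|J|\times|J|$ matrix $D\ne0$ with trace zero such that $E:=VDV^T$ satisfies $\mathcal A(E)=0$.

Put $G_J(\theta):=\diag(x_J)+\theta D$. For small $|\theta|$ define a smooth curve through $(U,P,Q)$ as follows. Replace the columns of $U$ in $J$ by $VG_J(\theta)^{1/2}$. Multiply the block of rows of $P$ in $J$ from the left by
\[
\big(I-G_J(\theta)/t\big)^{1/2}\big(I-G_J(0)/t\big)^{-1/2},
\]
and do the same for $Q$ with $at$ in place of $t$.

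Along this curve $M$ becomes $M+\theta E$, so the curve is feasible. In $G$, $Y$ and $Z$ only the $J\times J$ blocks change. They become $G_J(\theta)$, $I-G_J(\theta)/t$ and $I-G_J(\theta)/(at)$. The eigenvalues of $G_J(\theta)/t$ stay in $(0,a)$ and have a constant sum. The computation leading to \eqref{eq:phi}, applied to these eigenvalues, gives
\[
\Phi(\theta)=\text{const}-\tfrac c2\vn{G_J(\theta)}^2 .
\]
The second derivative of the Lagrangian along the curve is therefore
\[
\nabla^2f(M)[E,E]/\rho-c\vn{D}^2\le(\chi-c)\vn{D}^2<0,
\]
a contradiction. By Lemma \ref{lem:bal}(a) we get $\rank M\le k+l-1<N$. By Step 1 this bound also holds for $t=0$.

\smallskip
\emph{Step 3: the multiplier.} Stationarity in $U$ reads $\Gamma U=tUW$. By Step 2 some column $j$ of $U$ is zero, and $tW_{jj}=t$. Replace this column by $\theta s$, where $s\in\ker M$. This changes $M$ to $M+\theta^2ss^T$ and $G$ to $G+\theta^2\vn{s}^2e_je_j^T$. The curve is tangent to the constraints, and the second order condition gives
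\[
s^T\Gamma s\le t\vn{s}^2\qquad\forall s\in\ker M .
\]

\smallskip
\emph{Step 4: the comparison.} We claim that
\begin{equation}\label{eq:vim}
\langle\Gamma,M-M'\rangle+\tfrac12\vn{M-M'}^2\ge0\qquad\text{for all $M'\succeq0$ with }\rank M'\le\kappa .
\end{equation}
If $t=0$, then $\Gamma M=0$ and $\Gamma\preceq0$ by Step 3, and the claim follows.

Let $t>0$. The nonzero columns of $U$ are eigenvectors of $\Gamma$. Hence in a suitable orthonormal basis $M=\diag(\tilde x)$ and $\Gamma=\diag(\gamma)$. The vector $\tilde x$ has the same nonzero entries as $x$ and is thus balanced at level $t$. By Step 3, $\gamma_i=t\hat w(\tilde x_i/t)$ if $\tilde x_i>0$, and $\gamma_i\le t$ otherwise.

The left-hand side of \eqref{eq:vim} equals $\frac12\vn{M+\Gamma-M'}^2-\frac12\vn{\Gamma}^2$. By the Hoffman--Wielandt inequality it does not increase if $M'$ is replaced by a diagonal matrix $\diag(x')$ with the same eigenvalues in a suitable order. Since $x'\ge0$, and since $\gamma_i<0$ only where $\tilde x_i=0$, we have $\gamma^T(\tilde x-x')\ge\gamma_+^T(\tilde x-x')$. Lemma \ref{lem:bal}(b), applied to $\gamma_+$, now proves \eqref{eq:vim}.

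Finally let $M'$ be feasible for \eqref{eq:rank}. Then $\mathcal A(M'-M)=0$, so the convexity assumption shows that $(f(M')-f(M))/\rho$ is at least the left-hand side of \eqref{eq:vim}.
\end{proof}

Suppose that the semidefinite program obtained by dropping the rank constraint in \eqref{eq:rank} has a solution of rank at most $\kappa$. Then Theorem \ref{thm:rank} says that every second order stationary point of \eqref{eq:bm} yields a global solution of that program. For $p=0$ this needs $\lfloor(2\chi-1)\kappa\rfloor+2$ columns, compared with the threshold $(\chi-1)^2\kappa/4$ for the plain factorization \cite{Z22}.

Local minima of \eqref{eq:bm} are second order stationary under LICQ. The gradient of $\sigma$ with respect to $(P,Q)$ vanishes only if $Y$ and $Z$ are projections. For all but finitely many $\delta$, LICQ thus reduces to the linear independence of the gradients of the constraints $\mathcal A(UU^T)=b$.

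\section{Conclusion}

We modified the Scholtes-type regularization of cardinality constrained problems so that the relaxation parameters are variables, priced by the slack of the counting constraint. The first order conditions of the resulting program compare a point with all supports, and its second order conditions bound the cardinality. Under a restricted conditioning assumption, every point that a second order method can converge to is therefore at least as good as the global minimum, or as the prescribed level in the case of nonlinear constraints. The price is a larger number of nonzero components, and we showed that this price is the smallest possible for continuous regularizers, up to one unit. The same mechanism gives a Burer--Monteiro factorization whose size is linear in the condition number.

The construction uses bounds for the convexity moduli and for $\chi$. We have not derived iteration bounds for particular solvers, and the numerical behaviour of \eqref{eq:reg} and \eqref{eq:bm} remains to be studied.

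\end{document}
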